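\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Steps}{\mathit{Steps}}
\newcommand{\Supp}{\mathit{Supp}}
\newcommand{\Act}{\mathit{Tr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}[1]{\xrightarrow{#1}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\eqM}{\sim_{\mathrm{MTL}}}

\begin{document}
\title{Linear-time Refinement Is Distribution Simulation on Continuous-time Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear-time Refinement Is Distribution Simulation on CTMDPs}
\institute{}
\maketitle

\begin{abstract}
We determine what the linear-time logic MTL observes of a finite continuous-time Markov decision process (CTMDP). We use the pointwise semantics, and schedulers that see the timed history and pick a transition on entering a state. In discrete time, linear-time refinement is strictly coarser than simulation. We show that this gap closes in continuous time, even quantitatively: the MTL distance between two states equals the value of a stepwise simulation game on distributions. In particular, MTL refinement, inclusion of timed trace distributions and distribution simulation coincide. When labels reveal the outcomes of probabilistic choices, this relation is probabilistic forward simulation and is compositional. When the transitions of each state have linearly independent one-step statistics, MTL equivalence is a bisimulation on distributions and is decidable. For models without probabilistic choice, refinement is ordinary simulation and is decidable in polynomial time, yet no algorithm approximates the distance within any constant below $1/2$. One coin toss per path makes refinement undecidable.
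\end{abstract}

\section{Introduction}
Continuous-time Markov decision processes (CTMDPs) combine non-deterministic choice, probabilistic choice and exponentially distributed delays. Large models are analysed by replacing them with smaller ones, so for each specification logic one needs to know which replacements it permits. Much is known for branching-time logics. Strong bisimulation preserves CSL~\cite{NK07}. Song, Zhang and Godskesen~\cite{SZG} introduced the extension CSL$^*$, whose path formulas are those of metric temporal logic (MTL), and showed that it distinguishes all states that are not bisimilar. They observed that the analogous statement fails in discrete time, so time bounds add distinguishing power. They left open the logical characterization of approximate simulations and bisimulations.

This paper asks how much of that power is already present in \emph{linear time}, that is, in formulas with a single probability operator. On transition systems and on Markov decision processes (MDPs), linear-time logics do not see when a choice is made. This separates trace inclusion from simulation at the bottom of the linear time--branching time spectrum~\cite{vG01}.

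We show that on CTMDPs they do see it. Every sojourn time is a random number that is drawn after the scheduler has committed to a transition, and that both the formula and the scheduler can then read. A formula can use this number to decide what to demand next. It thereby plays the challenger of a simulation game, and we prove that it can play as well as an adaptive challenger.

For finite CTMDPs with the schedulers and semantics of Section~\ref{sec:pre}, our contributions are the following.
\begin{enumerate}
\item The MTL distance, the total variation distance between the sets of timed trace distributions, and a fixed-point simulation distance are equal (Theorem~\ref{thm:main}). Hence MTL refinement is a simulation on distributions (Theorem~\ref{thm:kernel}).
\item If labels reveal probabilistic outcomes, MTL refinement is forward simulation and is preserved by parallel composition. In general, forward simulation is exactly the part of MTL refinement that composition preserves (Theorems~\ref{thm:forward} and~\ref{thm:comp}).
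\item If the transitions of each state have linearly independent one-step statistics, for instance if they have distinct rates, MTL equivalence is distribution bisimilarity and is decidable (Theorem~\ref{thm:bisim}). For arbitrary CTMDPs we characterize each nesting level of CSL$^*$ (Theorem~\ref{thm:nest}).
\item Refinement is decidable in polynomial time if its left side has no probabilistic choice or its right side has no non-determinism (Theorem~\ref{thm:ptime}). It is undecidable with one coin toss per path on the left and none on the right. The distance is inapproximable with no coin toss at all (Theorem~\ref{thm:undec}).
\end{enumerate}

\paragraph{Related work.}
Our starting point is the use of time intervals in~\cite[Example~6]{SZG} to give different weights to the successors of one transition. Trace equivalences for continuous-time models with non-determinism are compared across scheduler classes in~\cite{WBM06,Sha17}, and~\cite{Sha17} studies the preservation of MTL. We know of no earlier coinductive characterization of these relations. For models without non-determinism, Bacci \emph{et al.}~\cite{BBLM15} proved that the MTL distance is the total variation distance. Behavioural distances defined on states are studied in~\cite{DGJP04}.

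The closest result is that of Lynch, Segala and Vaandrager~\cite{LSV07}. They show that the closure of trace distribution inclusion under probabilistic contexts is the forward simulation of~\cite{Seg95}. Probabilistic tests have a similar effect~\cite{JY02,DGHM08}. In those works an added process supplies the random challenges. Theorem~\ref{thm:main} needs no context, is quantitative, and gives a different relation when outcomes are hidden. Theorem~\ref{thm:comp} is the continuous-time counterpart of their result, and borrows their idea of letting a context announce hidden states.

Bisimulations on distributions appear in~\cite{DHR08,FZ14,HKK14,FKS20}. Fijalkow, Kiefer and Shirmohammadi~\cite{FKS20} show that trace refinement of MDPs is undecidable, and decidable in polynomial time when the right side is a Markov chain. Replacing randomization by a continuously distributed observation is the purification idea of Dvoretzky, Wald and Wolfowitz~\cite{DWW51}. Our inapproximability proof uses jointly controlled lotteries~\cite{AM95}, much as in~\cite{CDGH15}.

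All proofs are given in the appendix.

\paragraph{Organization of the paper.}
Section~\ref{sec:pre} fixes the model and the logics. Section~\ref{sec:sim} treats refinement and Section~\ref{sec:bisim} treats equivalence. Algorithmic questions are studied in Section~\ref{sec:alg}. Section~\ref{sec:rel} compares the results with those for sub-models, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
Let $S$ be a finite set. A \emph{weight} is a vector $\mu\in\RR_{\ge0}^S$. Its mass is $|\mu|=\sum_s\mu(s)$, and it is a \emph{distribution} if $|\mu|=1$. We write $\Supp(\mu)$ for its support and $\delta_s$ for the Dirac distribution at $s$. For $x,f\in\RR^S$ let $x\cdot f=\sum_s x(s)f(s)$ and $\|x\|=\sum_s|x(s)|$. For probability measures $P,Q$ let $\TV(P,Q)=\sup_E(P(E)-Q(E))$.

\subsection{Continuous-time Markov Decision Processes}
\begin{definition}[CTMDP~\cite{SZG}]
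A CTMDP $\mathcal C=(S,\Act,\mathit{AP},L)$ has a finite set $S$ of states, a finite set $\mathit{AP}$ of atomic propositions, a labelling $L:S\to2^{\mathit{AP}}$, and a finite set $\Act$ of transitions. A transition $a=(s_a,\lambda_a,\eta_a)$ has a source $s_a\in S$, a rate $\lambda_a>0$ and a target distribution $\eta_a$. The set $\Steps(s)$ of transitions with source $s$ is non-empty for each $s$.
\end{definition}
We write $s\tran{\lambda}\eta$ for a transition, and $s\tran{\lambda}s'$ if $\eta=\delta_{s'}$. Two CTMDPs are compared inside their disjoint union. For a label $\ell\in2^{\mathit{AP}}$, let $\one_\ell$ be the indicator vector of the states labelled $\ell$, and let $\mu|_\ell$ be the restriction of $\mu$ to these states.

We name three properties of the part of $\mathcal C$ reachable from a state $s$. The state is \emph{non-probabilistic} if all targets in this part are Dirac. It has \emph{visible outcomes} if the support of each such target consists of states with distinct labels. It is a \emph{CTMC state} if every state in this part has exactly one transition, as in a continuous-time Markov chain.

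For a distribution $\nu$ we write $\nu\tran{\lambda}\nu'$ if $\nu'=\sum_{r\in\Supp(\nu)}\nu(r)\eta_r$, where each $\eta_r$ is a convex combination of targets of transitions of $r$ with rate $\lambda$. A \emph{strong bisimulation}~\cite{SZG} is an equivalence on $S$ such that related states $s,r$ have equal labels, and each $s\tran{\lambda}\eta$ is matched by some $\delta_r\tran{\lambda}\nu'$ that agrees with $\eta$ on all classes.

\subsection{Schedulers and Traces}
A path $s_0t_0s_1t_1\cdots$ alternates states and sojourn times. A \emph{scheduler} $\pi$ is a measurable map from finite paths $s_0t_0\cdots s_n$ to distributions on $\Steps(s_n)$. On entering $s_n$, a transition $a$ is drawn from this distribution. Then $t_n$ is drawn from the exponential distribution with rate $\lambda_a$, and $s_{n+1}$ is drawn independently from $\eta_a$.

An \emph{observation} is a pair $o=(\ell,t)$ in $O=2^{\mathit{AP}}\times[0,\infty)$. An integral $\int\cdots do$ sums over $\ell$ and integrates over $t$. The \emph{trace} of a path is $(L(s_0),t_0)(L(s_1),t_1)\cdots$. We write $\Pr_{s,\pi}$ for its distribution when the path starts in $s$ and is scheduled by $\pi$.

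\begin{remark}
The schedulers of~\cite{SZG} see only the current state and the elapsed time. Example~7 there shows that they are too weak for MTL. Giving each predecessor of the state $s_7$ in that example its own copy of $s_7$ preserves bisimilarity but raises their optimum from $1/2$ to $1$. We therefore allow schedulers to use the whole timed history, as in~\cite{NK07}.
\end{remark}

\subsection{The Logics MTL and CSL$^*$}
The state and path formulas of CSL$^*$ are
\[
\varphi::=\mathsf a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathcal P_{\bowtie p}(\psi),\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\X^I\psi\mid\psi\U^I\psi,
\]
where $\mathsf a\in\mathit{AP}$, $p\in[0,1]$, ${\bowtie}\in\{<,\le,\ge,>\}$, and $I\subseteq[0,\infty)$ is a closed, possibly unbounded interval with rational endpoints. We omit $I=[0,\infty)$.

The semantics is pointwise. A path satisfies $\X^I\psi$ if $t_0\in I$ and the suffix from $s_1$ satisfies $\psi$. It satisfies $\psi_1\U^I\psi_2$ if, for some $i$ with $t_0+\dots+t_{i-1}\in I$, the suffix from $s_i$ satisfies $\psi_2$ and all earlier suffixes satisfy $\psi_1$. A state satisfies $\mathcal P_{\bowtie p}(\psi)$ if the probability of $\psi$ is $\bowtie p$ under every scheduler. We put $\Diamond^I\psi=\mathit{true}\U^I\psi$, and let $\chi_\ell$ be the propositional formula stating that the label is $\ell$.

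MTL consists of the path formulas without $\mathcal P$. Each of them defines a measurable set of traces. For any such set $E$, define $\val(E)\in[0,1]^S$ by $\val(E)(s)=\sup_\pi\Pr_{s,\pi}(E)$.

\begin{definition}[MTL Distance]
Let $d(s,r)=\sup_{\psi\in\mathrm{MTL}}\big(\val(\psi)(s)-\val(\psi)(r)\big)$. We say that $s$ \emph{refines} $r$, written $s\sqsubseteq r$, if $d(s,r)=0$. We write $s\eqM r$ if $s\sqsubseteq r$ and $r\sqsubseteq s$.
\end{definition}
Thus every upper bound on an MTL probability that holds in $r$ holds in $s$ up to an error of $d(s,r)$. By negation, the same is true of lower bounds.

\section{Simulation and MTL Refinement}\label{sec:sim}
We first identify $d$ with the value of a simulation game. We then derive a coinductive description of refinement, and bring it into a state-based form where this is possible.

\subsection{Simulation Distance}
The standard example of trace equivalent states that are not simulation equivalent already shows the effect of time.

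\begin{example}\label{ex:basic}
Let all rates be $1$. The states $u_1,u_2$ have only self-loops and are identified by propositions of the same names. The states $x_1,x_2,x_{12}$ share a label. The state $x_i$ has one transition, to $u_i$, and $x_{12}$ has a transition to each of $u_1,u_2$. Let $s_0$ have one transition, to $x_{12}$. Let $r_0$ have the label of $s_0$ and a transition to each of $x_1,x_2$. Consider
\[
\psi=\X^{[0,1]}\X u_1\ \vee\ \X^{[1,\infty)}\X u_2 .
\]
From $s_0$, the scheduler reads the first sojourn time before choosing between $u_1$ and $u_2$, so $\val(\psi)(s_0)=1$. From $r_0$ it must choose first, so $\val(\psi)(r_0)=1-e^{-1}$.\qed
\end{example}

An observer of traces may not know the current state, so our game is played on weights. A \emph{rule} is a map $\alpha:\Act\to[0,1]$ that restricts to a distribution on each $\Steps(s)$. The rules form a compact convex set. For $o=(\ell,t)$ put
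\[
\rho_a(o)=\begin{cases}\lambda_ae^{-\lambda_at}\,\eta_a&\text{if }L(s_a)=\ell,\\0&\text{otherwise,}\end{cases}
\qquad
\mu^\alpha(o)=\sum_{a\in\Act}\mu(s_a)\alpha(a)\rho_a(o).
\]
The weight $\mu^\alpha(o)$ is the joint density of the observation $o$ and the next state. Note that $\int|\mu^\alpha(o)|\,do=|\mu|$.

\begin{definition}[Simulation Distance]
For a non-negative measurable function $F$ on pairs of weights, let
\[
(\Phi F)(\mu,\nu)=\sup_\alpha\,\inf_\beta\int F\big(\mu^\alpha(o),\nu^\beta(o)\big)\,do ,
\]
where $\alpha,\beta$ range over rules. Put $D_0(\mu,\nu)=\max(|\mu|-|\nu|,0)$ and $D_{n+1}=\Phi D_n$. The \emph{simulation distance} is $D=\sup_nD_n$.
\end{definition}
We shall see that $D$ is a fixed point of $\Phi$, and hence the least one above $D_0$. In each round a challenger picks $\alpha$ and a defender answers with $\beta$. The defender pays for the mass that it fails to cover.

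The defender must answer one step at a time. When trace distributions are compared, on the other hand, the answering scheduler is chosen with knowledge of the challenger's entire scheduler. Our main theorem says that this knowledge is worth nothing.

\begin{theorem}\label{thm:main}
For all states $s,r$ of a CTMDP,
\[
d(s,r)\;=\;\sup_\pi\,\inf_{\pi'}\ \TV({\Pr}_{s,\pi},{\Pr}_{r,\pi'})\;=\;D(\delta_s,\delta_r).
\]
For each $\pi$, some $\pi'$ achieves a total variation of at most $d(s,r)$. The distance $d$ does not change if MTL is enlarged to all measurable sets of traces, or restricted to Boolean combinations of formulas $\Diamond^I\chi_\ell$ with bounded $I$.
\end{theorem}
The proof lets a formula alternate between two continuations on very short time intervals. Every scheduler experiences this as an almost fair coin that is tossed after its move. The tests expressible in MTL are therefore convex up to closure, and the minimax theorem applies at every step. By the last sentence of the theorem, neither the next operator nor nested temporal operators are needed for this.

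\subsection{Distribution Simulation}
\begin{definition}[Distribution Simulation]\label{def:dsim}
A relation $\mathcal R$ on weights is a \emph{distribution simulation} if $\mu\,\mathcal R\,\nu$ implies that $|\mu|=|\nu|$, and that for each rule $\alpha$ there is a rule $\beta$ with $\mu^\alpha(o)\,\mathcal R\,\nu^\beta(o)$ for all $o\in O$. The largest distribution simulation is denoted by $\preceq$.
\end{definition}

\begin{theorem}\label{thm:kernel}
For all states $s,r$ of a CTMDP, the following are equivalent:
\begin{enumerate}
\item $s\sqsubseteq r$;
\item for each $\pi$ there is $\pi'$ with $\Pr_{s,\pi}=\Pr_{r,\pi'}$;
\item $\delta_s\preceq\delta_r$.
\end{enumerate}
\end{theorem}
Stepwise simulation is thus a complete proof method for linear-time refinement. One might hope to remove time from Definition~\ref{def:dsim} by matching transitions rate by rate. The next example shows that this fails in general.

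\begin{example}\label{ex:hidden}
Extend Example~\ref{ex:basic} by equally labelled states $s_1,r_1$ and equally labelled states $y_1,\dots,y_4$, with
\begin{align*}
s_1&\tran{1}\tfrac23\delta_{y_1}+\tfrac13\delta_{y_2},& y_1&\tran{1}x_2,& y_2&\tran{2}x_1,\\
r_1&\tran{1}\tfrac23\delta_{y_3}+\tfrac13\delta_{y_4},& y_3&\tran{1}x_{12},& y_4&\tran{2}x_2.
\end{align*}
After a sojourn of length $t$ in $y_3$, let the scheduler move from $x_{12}$ to $u_1$ with probability $e^{-t}$. From both $s_1$ and $r_1$, the second sojourn time $t$ then has density $\frac23e^{-2t}$ jointly with $u_1$, and $\frac23e^{-t}$ jointly with $u_2$. So $s_1\sqsubseteq r_1$. But a step of rate $2$ is followed by $u_1$ on one side and by $u_2$ on the other.\qed
\end{example}

\subsection{Forward Simulation and Parallel Composition}
Example~\ref{ex:hidden} relies on a hidden probabilistic choice. Without such choices we recover a classical relation, with rates in the role of actions. For a relation $\mathcal F$ between states and distributions, let $\overline{\mathcal F}$ consist of the pairs of finite sums $(\sum_ic_i\delta_{s_i},\sum_ic_i\nu_i)$ with $c_i\ge0$ and $s_i\,\mathcal F\,\nu_i$.

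\begin{definition}[Forward Simulation, after~\cite{Seg95}]
$\mathcal F$ is a \emph{forward simulation} if $s\,\mathcal F\,\nu$ implies that all states in $\Supp(\nu)$ have label $L(s)$, and that for each $s\tran{\lambda}\eta$ there is $\nu\tran{\lambda}\nu'$ with $\eta\,\overline{\mathcal F}\,\nu'$. We write $s\preceq_{\mathrm F}r$ if $s\,\mathcal F\,\delta_r$ for some forward simulation $\mathcal F$.
\end{definition}

\begin{theorem}\label{thm:forward}
\begin{enumerate}
\item If $s\preceq_{\mathrm F}r$ then $s\sqsubseteq r$. The converse holds if $s$ has visible outcomes.
\item Let $s$ be non-probabilistic. Then $s\sqsubseteq r$ iff $(s,r)$ lies in a relation $\mathcal H$ between non-probabilistic states and arbitrary states with the following property. If $x\,\mathcal H\,y$, then $L(x)=L(y)$, and for each $x\tran{\lambda}x'$ there is $y\tran{\lambda}\eta$ with $x'\,\mathcal H\,y'$ for all $y'\in\Supp(\eta)$.
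\end{enumerate}
In particular, between non-probabilistic states $\sqsubseteq$ is the ordinary simulation preorder.
\end{theorem}

The \emph{parallel composition} of two CTMDPs has states $s\,\|\,u$, labelled by the pair of the labels of $s$ and $u$. Each pair of transitions $s\tran{\lambda}\eta$ and $u\tran{\kappa}\theta$ gives the race
\[
s\,\|\,u\ \tran{\lambda+\kappa}\ \tfrac{\lambda}{\lambda+\kappa}\,\eta\times\delta_u+\tfrac{\kappa}{\lambda+\kappa}\,\delta_s\times\theta .
\]
The \emph{observer} is the CTMDP with three differently labelled states $e_0,e_1,e_2$, each of which has a transition of rate $1$ to each of the other two.

\begin{theorem}\label{thm:comp}
The following are equivalent: (i) $s\preceq_{\mathrm F}r$; (ii) $s\,\|\,u\sqsubseteq r\,\|\,u$ for every state $u$ of every CTMDP; (iii) $s\,\|\,e_0\sqsubseteq r\,\|\,e_0$. Consequently, if $s$ has visible outcomes, then $s\sqsubseteq r$ implies $s\,\|\,u\sqsubseteq r\,\|\,u$ for all $u$.
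\end{theorem}
The hypothesis of the last sentence cannot be dropped, since $s_1\not\preceq_{\mathrm F}r_1$ in Example~\ref{ex:hidden}.

\section{Bisimilarity and MTL Equivalence}\label{sec:bisim}
By Theorem~\ref{thm:kernel}, MTL equivalence is mutual simulation. We now give an easily checked condition under which it is a bisimulation. We then describe what nested probability operators add in general.

\subsection{CTMDPs with Independent Choices}
For a label $\ell$ and a rate $\lambda$, let $\mu^\alpha[\ell,\lambda]$ be the sum of $\mu(s_a)\alpha(a)\eta_a$ over the transitions $a$ with $L(s_a)=\ell$ and $\lambda_a=\lambda$. Thus
\begin{equation}\label{eq:rates}
\mu^\alpha(\ell,t)=\sum_\lambda\lambda e^{-\lambda t}\,\mu^\alpha[\ell,\lambda].
\end{equation}
The following notion does not mention time. It is the bisimulation of~\cite{FKS20}, see also~\cite{HKK14}, with the pairs $(\ell,\lambda)$ as letters.

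\begin{definition}[Distribution Bisimulation]
A symmetric relation $\mathcal R$ on weights is a \emph{distribution bisimulation} if $\mu\,\mathcal R\,\nu$ implies that $|\mu|=|\nu|$, and that for each $\alpha$ there is $\beta$ with $\mu^\alpha[\ell,\lambda]\,\mathcal R\,\nu^\beta[\ell,\lambda]$ for all $\ell,\lambda$. States $s,r$ are \emph{distribution bisimilar} if such a relation contains $(\delta_s,\delta_r)$.
\end{definition}

\begin{example}
Add to Example~\ref{ex:basic} a state $s_2$ with the label of $s_0$ and with transitions of rate $1$ to $x_{12}$ and to $x_1$. Then $s_2\eqM s_0$ by Theorem~\ref{thm:forward}. The two states are not distribution bisimilar, because the move to $x_1$ can only be answered by the move to $x_{12}$. Note that the two transitions of $s_2$ have the same rate and lead to the same label.\qed
\end{example}

\begin{definition}[Independent Choices]
The \emph{signature} of a transition $a$ is the vector indexed by pairs $(\lambda,\ell)$ whose entry is $\eta_a\cdot\one_\ell$ if $\lambda=\lambda_a$, and $0$ otherwise. A CTMDP has \emph{independent choices} if, for each state $s$, the family of signatures of the transitions in $\Steps(s)$ is linearly independent.
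\end{definition}
The condition holds at a state whose transitions have distinct rates. It also holds at a state with two transitions that differ in the distribution of the next label. It allows hidden probabilistic choices, and it does not require that a trace reveals the chosen transitions.

\begin{theorem}\label{thm:bisim}
In a CTMDP with independent choices, $s\eqM r$ iff $s$ and $r$ are distribution bisimilar. For such CTMDPs with rational rates and probabilities, $\eqM$ is decidable.
\end{theorem}
Mutual simulation says that a certain piecewise linear function vanishes on a cone, while bisimilarity says that it vanishes everywhere. The proof shows that independence forces the first to imply the second (Lemma~\ref{lem:rigid}). Refinement remains undecidable on this class, by Theorem~\ref{thm:undec} below.

\subsection{From MTL to CSL$^*$}
Write $s\equiv_kr$ if $s$ and $r$ satisfy the same CSL$^*$ state formulas with at most $k$ nested operators $\mathcal P$. Let $\mathcal C^k$ be $\mathcal C$ with each state relabelled by its $\equiv_k$-class.

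\begin{theorem}\label{thm:nest}
In any CTMDP, $s\equiv_{k+1}r$ iff $\delta_s\preceq\delta_r$ and $\delta_r\preceq\delta_s$ in $\mathcal C^k$. For $k\ge|S|$, the relation $\equiv_k$ is strong bisimilarity.
\end{theorem}
The second sentence recovers~\cite[Theorem~4]{SZG} for our schedulers. On non-probabilistic CTMDPs, Theorem~\ref{thm:forward} shows that the levels $\equiv_k$ are the nested simulation equivalences of Groote and Vaandrager~\cite{GV92}.

\section{Deciding Refinement and Computing the Distance}\label{sec:alg}
In this section rates and probabilities are rational. Refinement is easy unless probabilistic choice on the left meets non-determinism on the right.

\begin{theorem}\label{thm:ptime}
Whether $s\sqsubseteq r$ is decidable in polynomial time if $s$ is non-probabilistic, and also if $r$ is a CTMC state.
\end{theorem}

The first case extends neither to the distance nor to a single probabilistic choice.

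\begin{theorem}\label{thm:undec}
The following hold already when all rates are $1$.
\begin{enumerate}
\item Let $\gamma<1/2$. No algorithm computes $d(s,r)$ within $\gamma$ for all non-probabilistic $s,r$, even under the promise that $d(r,s)=0$.
\item The relation $s\sqsubseteq r$ is undecidable when $r$ is non-probabilistic, $s$ has visible outcomes, and each path from $s$ takes at most one non-Dirac transition, a fair coin toss. The relation $\eqM$ on arbitrary CTMDPs is undecidable.
\item The relation $\sqsubseteq$ is undecidable on CTMDPs with independent choices.
\end{enumerate}
\end{theorem}
The second case of Theorem~\ref{thm:ptime} and the third item of Theorem~\ref{thm:undec} parallel discrete-time results of~\cite{FKS20}. The statements about non-probabilistic states are specific to continuous time, as we explain next.

\section{Relation to MDPs and CTMCs}\label{sec:rel}
\subsection{Relation to Trace Refinement for MDPs}
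An MDP becomes a CTMDP when every transition is given rate $1$. Since $D$ is positively homogeneous, time then drops out of the fixed-point equation:
\[
D(\mu,\nu)=\max_\alpha\min_\beta\sum_\ell D\big(\mu^\alpha[\ell,1],\nu^\beta[\ell,1]\big).
\]
So $D$ is a distance on the MDP itself, and Theorem~\ref{thm:main} gives it a testing interpretation. In Example~\ref{ex:basic} the equation yields $d(s_0,r_0)=\min_p\max(p,1-p)=1/2$, whereas the two MDP states have the same trace distributions.

In discrete time, trace refinement with a non-probabilistic right side is inclusion of trace languages. Indeed, the answering scheduler can draw the whole trace in advance and follow a path that produces it. This problem is PSPACE-complete~\cite{KS90}. Adding delays that carry no information about the model moves it in two opposite directions. It becomes polynomial if the left side is non-probabilistic, and undecidable if the left side may toss one coin.

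\subsection{Relation to Trace Equivalence for CTMCs}
A CTMC has only one rule, and Theorem~\ref{thm:main} reduces to the equality of the MTL and total variation distances from~\cite{BBLM15}. That paper also approximates the distance. By Theorem~\ref{thm:undec}, this cannot be extended to CTMDPs.

Every CTMC has independent choices, and trace equivalent CTMC states need not be strongly bisimilar. Hence distribution bisimilarity cannot be replaced by strong bisimilarity in Theorem~\ref{thm:bisim}.

\section{Conclusion and Future Work}\label{sec:concl}
We have characterized the MTL distance of every finite CTMDP as a simulation distance on distributions. Linear-time refinement is therefore a simulation, and under independent choices linear-time equivalence is a decidable bisimulation. The proofs of Theorems~\ref{thm:main} and~\ref{thm:kernel} use only that sojourn times have bounded continuous densities on $[0,\infty)$, so they also apply to finite semi-Markov decision processes of this kind.

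Our traces record every jump, including jumps that keep the label. The weak setting, in which only label changes are seen, is not covered. Neither are schedulers that may revise their choice during a sojourn, which could bias the coin supplied by time. The exact complexity of the problem in Theorem~\ref{thm:bisim} is also left open.

\appendix
\section{Proofs of Section~\ref{sec:sim}}
\subsection{Proof of Theorem~\ref{thm:main}}
Let $\Psi_0=\{\mathit{true},\mathit{false}\}$. Let $\Psi_{n+1}$ consist of the finite, possibly empty disjunctions
\begin{equation}\label{eq:layer}
\psi=\bigvee_j\big(\chi_{\ell_j}\wedge\X^{I_j}\psi_j\big),
\end{equation}
where $\psi_j\in\Psi_n$, the $I_j$ are bounded, and intervals belonging to the same label have disjoint interiors. For $x\in\RR^S$ put
\[
V_n=\{\val(\psi):\psi\in\Psi_n\},\quad V=\bigcup_nV_n,\quad
h_n(x)=\sup_{v\in V_n}x\cdot v,\quad h(x)=\sup_{v\in V}x\cdot v .
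\]
Since $0\in V_n\subseteq[0,1]^S$, the functions $h_n$ and $h$ are non-negative, sublinear and $1$-Lipschitz for $\|\cdot\|$. The all-ones vector $\one$ lies in $V_0$.

The formula (\ref{eq:layer}) determines a function $g:O\to V_n$. It equals $\val(\psi_j)$ at $(\ell_j,t)$ for $t$ in the interior of $I_j$, and is $0$ elsewhere. We call these functions the \emph{tests of level $n$}, and ignore their values at the finitely many endpoints. For bounded measurable $g:O\to\RR^S$ and for $z\in\RR^{\Act}$, define
\[
z(g)_a=\int\rho_a(o)\cdot g(o)\,do,\qquad M(z)(s)=\max_{a\in\Steps(s)}z_a .
\]
For every weight $\mu$ we then have
\begin{equation}\label{eq:pair}
\int\mu^\alpha(o)\cdot g(o)\,do=\sum_a\mu(s_a)\alpha(a)z(g)_a,\qquad
\max_\alpha\sum_a\mu(s_a)\alpha(a)z_a=\mu\cdot M(z).
\end{equation}

\begin{lemma}\label{lem:bellman}
If $\psi\in\Psi_{n+1}$ determines the test $g$, then $\val(\psi)=M(z(g))$.
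\end{lemma}
\begin{proof}
Start in $s$, and condition on the first transition $a$, the sojourn time $t$ and the successor $s'$. The rest of the path is governed by a scheduler from $s'$. So, unless $t$ is an endpoint, $\psi$ has conditional probability at most $g(L(s),t)(s')$. Integrating gives $\le$.

For $\ge$, pick $a\in\Steps(s)$ maximizing $z(g)_a$. For each of the finitely many pairs $(j,s')$, continue with a scheduler that is $\varepsilon$-optimal for $\psi_j$ from $s'$. This loses at most $\varepsilon$.\qed
\end{proof}

The next lemma is the step that fails in discrete time.

\begin{lemma}\label{lem:convex}
The closure $Z_n$ of $\{z(g):g\text{ is a test of level }n\}$ is compact and convex.
\end{lemma}
\begin{proof}
The set is bounded, so $Z_n$ is compact. Let $g,g'$ be tests of level $n$, and let $\sigma_m(t)=(-1)^{\lfloor mt\rfloor}$. Let $g_m$ equal $g$ where $\sigma_m=1$, and $g'$ where $\sigma_m=-1$. This is again a test of level $n$, and
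\[
z(g_m)_a-\tfrac12\big(z(g)_a+z(g')_a\big)=\tfrac12\int\sigma_m(t)\,\rho_a(o)\cdot\big(g(o)-g'(o)\big)\,do .
\]
For every integrable $u$ we have $\int\sigma_mu\,dt\to0$ as $m\to\infty$. This is clear for indicators of bounded intervals, and their span is dense in $L^1$. Hence the closed set $Z_n$ is closed under midpoints, and so is convex.\qed
\end{proof}

\begin{lemma}\label{lem:dual}
For all weights, $D_n(\mu,\nu)=h_n(\mu-\nu)$ and $D(\mu,\nu)=h(\mu-\nu)$. Moreover $\Phi D=D$, and the supremum and infimum in $\Phi D$ are attained.
\end{lemma}
\begin{proof}
For $h_*\in\{h_n,h\}$, the integral $\int h_*(\mu^\alpha(o)-\nu^\beta(o))\,do$ is continuous in $(\mu,\nu,\alpha,\beta)$, since $h_*$ is Lipschitz and each $\rho_a$ is integrable. So all extrema over rules below are attained.

As $V_0=\{0,\one\}$, the first claim holds for $n=0$. Assume it for $n$. The function $x(o)=\mu^\alpha(o)-\nu^\beta(o)$ is continuous and integrable. We claim that
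\[
\int h_n(x(o))\,do=\sup_g\int x(o)\cdot g(o)\,do ,
\]
where $g$ ranges over tests of level $n$. The inequality $\ge$ holds pointwise. For $\le$, choose an integer $T$ with $\int_{t>T}\|x(o)\|\,do<\varepsilon$. Cut $[0,T]$ into rational intervals on which each $x(\ell,\cdot)$ varies by at most $\varepsilon'$ in norm. On each piece, let $g$ be a vector of $V_n$ that is $\varepsilon'$-optimal at one point. It is then $3\varepsilon'$-optimal on the whole piece. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. This proves the claim.

By (\ref{eq:pair}) we obtain
\[
D_{n+1}(\mu,\nu)=\max_\alpha\,\min_\beta\,\max_{z\in Z_n}\sum_a\big(\mu(s_a)\alpha(a)-\nu(s_a)\beta(a)\big)z_a .
\]
The sum is affine in $\beta$ and in $z$. By Lemma~\ref{lem:convex}, both range over compact convex sets of finite dimension. So von Neumann's minimax theorem exchanges $\min_\beta$ and $\max_z$. Using (\ref{eq:pair}), the continuity of $M$ and Lemma~\ref{lem:bellman}, we get
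\[
D_{n+1}(\mu,\nu)=\max_{z\in Z_n}\,(\mu-\nu)\cdot M(z)=h_{n+1}(\mu-\nu).
\]
Taking suprema over $n$ gives $D(\mu,\nu)=h(\mu-\nu)$.

We have $D_1\ge D_0$ because $\int|\mu^\alpha(o)|\,do=|\mu|$, and $\Phi$ is monotone. So $h_n$ increases to $h$. By Dini's theorem on the unit sphere, $h-h_n\le\varepsilon_n\|\cdot\|$ with $\varepsilon_n\to0$. Hence $0\le(\Phi D-D_{n+1})(\mu,\nu)\le\varepsilon_n(|\mu|+|\nu|)$, and $\Phi D=D$.\qed
\end{proof}

\begin{lemma}\label{lem:sound}
For each $\pi$ there is $\pi'$ with $\TV(\Pr_{s,\pi},\Pr_{r,\pi'})\le D(\delta_s,\delta_r)$.
\end{lemma}
\begin{proof}
Let $m(\omega)$ be the density of the finite path $\omega$ from $s$ under $\pi$, so that
\[
m(\omega\,t\,s')=m(\omega)\sum_a\pi(\omega)(a)\,\lambda_ae^{-\lambda_at}\,\eta_a(s').
\]
For $w\in O^n$ and $x\in S$, let $P(w,x)$ be the finite set of paths $s_0t_0\cdots s_n$ with $s_0=s$ and $s_n=x$ whose $n$ observations form $w$. Put
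\[
\mu_w(x)=\sum_{\omega\in P(w,x)}m(\omega),\qquad
\alpha_w(a)=\frac1{\mu_w(s_a)}\sum_{\omega\in P(w,s_a)}m(\omega)\,\pi(\omega)(a),
\]
with $\alpha_w$ uniform at states where $\mu_w$ vanishes. Then $\mu_w=\delta_s$ for the empty word, $\mu_{wo}=\mu_w^{\alpha_w}(o)$, and $w\mapsto|\mu_w|$ is the density of the first $n$ observations.

Define $\nu_w$ and $\beta_w$ recursively, starting from $\nu_w=\delta_r$ for the empty word. Let $\beta_w$ be the lexicographically least rule $\beta$ minimizing $\int D(\mu_w^{\alpha_w}(o),\nu_w^\beta(o))\,do$, and put $\nu_{wo}=\nu_w^{\beta_w}(o)$. The objective is continuous and the set of rules is compact, so $\beta_w$ is a Borel function of $(\mu_w,\nu_w,\alpha_w)$. Let $\pi'$ follow $\beta_w$ after the observations $w$. By the computation above, $w\mapsto|\nu_w|$ is the density of the first $n$ observations under $\Pr_{r,\pi'}$.

Since $\Phi D=D$, we have $\int D(\mu_{wo},\nu_{wo})\,do\le D(\mu_w,\nu_w)$. For an event $E$ that depends on the first $n$ observations, it follows that
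\[
{\Pr}_{s,\pi}(E)-{\Pr}_{r,\pi'}(E)\le\int_{O^n}D_0(\mu_w,\nu_w)\,dw\le\int_{O^n}D(\mu_w,\nu_w)\,dw\le D(\delta_s,\delta_r).
\]
These events form an algebra that generates the $\sigma$-algebra. The monotone class theorem extends the bound to all events.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $E$ range over measurable sets of traces. By Lemmas~\ref{lem:dual} and~\ref{lem:sound},
\begin{align*}
D(\delta_s,\delta_r)=h(\delta_s-\delta_r)\le d(s,r)&\le\sup_E\big(\val(E)(s)-\val(E)(r)\big)\\
&\le\sup_\pi\inf_{\pi'}\TV({\Pr}_{s,\pi},{\Pr}_{r,\pi'})\le D(\delta_s,\delta_r).
\end{align*}
So all these quantities are equal, and Lemma~\ref{lem:sound} supplies $\pi'$.

It remains to approximate each $\psi\in\Psi_n$, $n\ge1$, by a Boolean combination of reachability formulas, uniformly over schedulers. Let $J$ consist of $0$ and the endpoints in $\psi$, let $T=\max J$, and let $\Lambda$ be the largest rate. Fix a rational $\gamma>0$ and a multiple $H>nT$ of $\gamma$. Call a trace \emph{good} if each of $t_0,\dots,t_n$ is at distance more than $2\gamma$ from $J$, and no jump occurs at a multiple of $\gamma$. Sojourn times have conditional densities at most $\Lambda$. So under every scheduler a trace fails to be good with probability at most $4\gamma\Lambda|J|(n+1)$.

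The \emph{pattern} of a trace lists the truth values of $\Diamond^{[k\gamma,(k+1)\gamma]}\chi_\ell$ for all $\ell$ and $0\le k<H/\gamma$. In a good trace, each of the positions $0,\dots,n$ is alone in its cell of this grid. So the pattern shows whether position $n$ is entered before time $H$. If it is not, some $t_i$ with $i<n$ exceeds $T$, and $\psi$ is false. If it is, the pattern gives the labels of these positions, and gives $t_0,\dots,t_{n-1}$ up to $2\gamma$. On good traces this determines the truth of $\psi$.

Hence $\psi$ agrees on good traces with a disjunction of patterns. Letting $\gamma\to0$ completes the proof.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}
\begin{lemma}\label{lem:prec}
\begin{enumerate}
\item[(a)] $\mu\preceq\nu$ iff $|\mu|=|\nu|$ and $D(\mu,\nu)=0$. The latter condition means that $\mu\cdot v\le\nu\cdot v$ for all $v\in V$. In particular, $\preceq$ is closed under sums and non-negative scaling.
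\item[(b)] If $\mu\preceq\nu$, then $\mu|_\ell\preceq\nu|_\ell$ for every label $\ell$.
\item[(c)] If $\delta_s\preceq\nu$, then all states in $\Supp(\nu)$ have label $L(s)$, and for each $s\tran{\lambda}\eta$ there is $\nu\tran{\lambda}\nu'$ with $\eta\preceq\nu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By induction, every $D_n$ vanishes on every distribution simulation. Conversely, let $|\mu|=|\nu|$ and $D(\mu,\nu)=0$. Given $\alpha$, Lemma~\ref{lem:dual} yields $\beta$ with $\int D(\mu^\alpha(o),\nu^\beta(o))\,do=0$. The integrand is continuous, so it vanishes everywhere. Since $D\ge D_0$, we get $|\mu^\alpha(o)|\le|\nu^\beta(o)|$. Both sides are continuous and have the same integral, so they are equal. Thus these pairs form a distribution simulation.

(b) Given $\alpha$, take the rule $\beta$ that answers it for $(\mu,\nu)$. The weight $(\mu|_\ell)^\alpha(\ell',t)$ equals $\mu^\alpha(\ell,t)$ if $\ell'=\ell$, and is $0$ otherwise. The same holds for $\nu$ and $\beta$. Integrating over $t$ shows that $\mu|_\ell$ and $\nu|_\ell$ have equal mass. So adding this pair to $\preceq$ leaves a distribution simulation.

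(c) The claim on labels follows from (b). Let $\alpha$ choose the given transition, and let $\beta$ answer it. Let $c_\kappa$ be the probability that $\nu$ and $\beta$ choose a transition of rate $\kappa$. Equality of masses gives $\lambda e^{-\lambda t}=\sum_\kappa c_\kappa\kappa e^{-\kappa t}$ for all $t$. Distinct exponentials are linearly independent, so $c_\lambda=1$. Hence $\nu^\beta(L(s),0)=\lambda\nu'$ for some $\nu\tran{\lambda}\nu'$. Now $\lambda\eta\preceq\lambda\nu'$, and we rescale.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:kernel}]
Items 1 and 3 are equivalent by Theorem~\ref{thm:main} and Lemma~\ref{lem:prec}(a). Item 1 implies item 2 by the second sentence of Theorem~\ref{thm:main}. Item 2 implies item 1 by the definition of $d$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forward}}
\begin{proof}
1. Let $\mathcal F$ be a forward simulation. We show that $\overline{\mathcal F}$ is a distribution simulation. Let $\mu=\sum_ic_i\delta_{s_i}$ and $\nu=\sum_ic_i\nu_i$ with $s_i\,\mathcal F\,\nu_i$. The masses are equal. Fix a rule $\alpha$.

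For each $i$ and $a\in\Steps(s_i)$, choose $\nu_i\tran{\lambda_a}\nu'_{i,a}$ with $\eta_a\,\overline{\mathcal F}\,\nu'_{i,a}$, and let $\beta_{i,a}$ be a rule that realizes this step. For transitions $b$ with $\nu(s_b)>0$ put
\[
\beta(b)=\frac1{\nu(s_b)}\sum_i\sum_{a\in\Steps(s_i)}c_i\,\alpha(a)\,\nu_i(s_b)\,\beta_{i,a}(b),
\]
and extend $\beta$ arbitrarily to a rule. Then
\[
\nu^\beta(\ell,t)=\sum_{i:L(s_i)=\ell}\ \sum_{a\in\Steps(s_i)}c_i\,\alpha(a)\,\lambda_ae^{-\lambda_at}\,\nu'_{i,a},
\]
and $\mu^\alpha(\ell,t)$ is the same sum with $\eta_a$ in place of $\nu'_{i,a}$. These two weights are related by $\overline{\mathcal F}$. Theorem~\ref{thm:kernel} gives the first claim.

For the converse, let $x\,\mathcal F\,\nu$ iff $x$ has visible outcomes and $\delta_x\preceq\nu$. Given $x\tran{\lambda}\eta$, Lemma~\ref{lem:prec}(c) gives the condition on labels and a step $\nu\tran{\lambda}\nu'$ with $\eta\preceq\nu'$. Each $\eta|_\ell$ is zero or a multiple of a Dirac distribution. So Lemma~\ref{lem:prec}(a,b) gives $\eta|_\ell\,\overline{\mathcal F}\,\nu'|_\ell$. Summing over $\ell$ gives $\eta\,\overline{\mathcal F}\,\nu'$.

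2. Non-probabilistic states have visible outcomes, so item 1 applies. Given a forward simulation $\mathcal F$, let $x\,\mathcal H\,y$ iff $x$ is non-probabilistic and $y\in\Supp(\nu)$ for some $\nu$ with $x\,\mathcal F\,\nu$. A transition $x\tran{\lambda}x'$ is answered by $\nu\tran{\lambda}\nu'$ with $\delta_{x'}\,\overline{\mathcal F}\,\nu'$. Thus $x'\,\mathcal H\,y'$ for all $y'\in\Supp(\nu')$. Any transition that $y$ uses with positive probability in this step is as required.

Conversely, given $\mathcal H$, relate $x$ to each distribution supported on $\{y:x\,\mathcal H\,y\}$. This is a forward simulation.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp}}
\begin{proof}
(i)$\Rightarrow$(ii). Given a forward simulation $\mathcal F$, relate $x\,\|\,u$ to $\nu\times\delta_u$ whenever $x\,\mathcal F\,\nu$. Consider the race of $x\tran{\lambda}\eta$ and $u\tran{\kappa}\theta$. Choose $\nu\tran{\lambda}\nu'$ with $\eta\,\overline{\mathcal F}\,\nu'$. Then
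\[
\nu\times\delta_u\ \tran{\lambda+\kappa}\ \tfrac{\lambda}{\lambda+\kappa}\,\nu'\times\delta_u+\tfrac{\kappa}{\lambda+\kappa}\,\nu\times\theta
\]
matches the race summand by summand. So we have a forward simulation, and Theorem~\ref{thm:forward} applies. The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Write $\mu\,\mathcal Q\,\nu$ if $\mu\times\delta_e\preceq\nu\times\delta_e$ for some observer state $e$. This relation is closed under scaling, and $\delta_s\,\mathcal Q\,\delta_r$ by Theorem~\ref{thm:kernel}.

\emph{Claim 1.} If $\mu\,\mathcal Q\,\nu$ and $\mu=\mu_1+\mu_2$ with weights $\mu_i$, then $\nu=\nu_1+\nu_2$ with $\mu_i\,\mathcal Q\,\nu_i$.

By symmetry let $e=e_0$. In $x\,\|\,e_0$, let $\alpha$ combine any transition of $x$ with the observer's move to $e_i$, where $i\in\{1,2\}$ has probability $\mu_i(x)/\mu(x)$. Let $\beta$ answer $\alpha$. Let $\nu_i(x)$ be $\nu(x)$ times the probability that $\beta$ chooses the move to $e_i$ in $x\,\|\,e_0$. Then $\nu=\nu_1+\nu_2$.

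At time $0$, the race of $x\tran{\lambda}\eta$ with the move to $e_i$ has density $\lambda\,\eta\times\delta_{e_0}+\delta_x\times\delta_{e_i}$. Sum the related successor weights over all observations $(\ell,0)$, and restrict them to the labels with observer state $e_i$. By Lemma~\ref{lem:prec}(a,b) we get $\mu_i\times\delta_{e_i}\preceq\nu_i\times\delta_{e_i}$.

\emph{Claim 2.} If $\delta_x\,\mathcal Q\,\nu$ and $x\tran{\lambda}\eta$, then $\nu\tran{\lambda}\nu'$ for some $\nu'$ with $\eta\,\mathcal Q\,\nu'$.

Apply Lemma~\ref{lem:prec}(c) to the race of this transition with a move of $e$. The answer uses only races of rate $\lambda+1$, which are built from transitions of rate $\lambda$. So its part with observer state $e$ is $\frac{\lambda}{\lambda+1}\nu'\times\delta_e$ for some $\nu\tran{\lambda}\nu'$. Restricting to this part and rescaling proves the claim.

Let $x\,\mathcal F\,\nu$ iff $\delta_x\,\mathcal Q\,\nu$. Labels match by Lemma~\ref{lem:prec}(c). Given $x\tran{\lambda}\eta$, take $\nu'$ from Claim 2. Split $\eta$ into multiples of Dirac distributions by repeated use of Claim 1. This shows $\eta\,\overline{\mathcal F}\,\nu'$, so $\mathcal F$ is a forward simulation. The last sentence of the theorem follows from Theorem~\ref{thm:forward}.\qed
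\end{proof}

\section{Proofs of Section~\ref{sec:bisim}}
\subsection{Proof of Theorem~\ref{thm:bisim}}
\begin{lemma}\label{lem:rigid}
Let $Y_0\subseteq Y\subseteq\RR^{\Act}$ be subspaces. Call a non-empty set $B\subseteq\Act$ \emph{free} if restriction to $B$ maps $Y_0$ onto $\RR^B$. Let $G$ be a non-empty open subset of $Y$ with $G+Y_0=G$. If a function
\[
\phi(z)=\sum_{B\text{ free}}c_B\max_{a\in B}z_a\qquad(c_B\in\RR)
\]
vanishes on $G$, then it vanishes on $Y$.
\end{lemma}
\begin{proof}
Non-empty subsets of free sets are free. Let $k$ be the largest size of a set with non-zero coefficient. Suppose $k\ge2$, and let $B_0$ be such a set. Since $B_0$ is free and $G+Y_0=G$, some $z\in G$ is zero on $B_0$.

For each $B$, let $B'$ be the set of $a\in B$ at which $z_a$ is largest. For all small $y\in Y$ we have $z+y\in G$ and $\max_B(z+y)=\max_Bz+\max_{B'}y$. Hence
\[
0=\phi(z+y)-\phi(z)=\sum_Bc_B\max_{a\in B'}y_a .
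\]
By positive homogeneity the last sum vanishes for all $y\in Y$. Subtracting it gives
\[
\phi(y)=\sum_{B:\,B'\ne B}c_B\Big(\max_{a\in B}y_a-\max_{a\in B'}y_a\Big)\qquad(y\in Y).
\]
The set $B_0$ has disappeared, because $B_0'=B_0$. Every new set has size less than $k$. So this representation of $\phi$ on $Y$ has fewer sets of size $k$.

Repeating the step leaves only singletons. Then $\phi$ is linear on $Y$ and vanishes on an open set, so it is zero.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bisim}]
Every $D_n$ vanishes on every distribution bisimulation. This follows by induction from (\ref{eq:rates}), Lemma~\ref{lem:dual} and the sublinearity of $h_n$. So distribution bisimilar states are MTL equivalent.

For the converse let $W$ be the linear span of $V$. By Lemma~\ref{lem:prec}(a) and $\one\in V$, we have $\mu\preceq\nu\preceq\mu$ iff $\mu-\nu\perp W$. For a subspace $W'\subseteq\RR^S$, let $Y(W')$ be the space of vectors $z$ of the form
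\[
z_a=\eta_a\cdot f_{L(s_a),\lambda_a},\qquad\text{with all }f_{\ell,\lambda}\in W'.
\]
Put $Y=Y(W)$ and $Y_0=Y(\mathrm{span}\{\one_\ell\}_\ell)$.

\emph{Step 1: $M(Y)\subseteq W$.}
Let $K$ be the convex cone of all $f$ such that $\mu\cdot f\le\nu\cdot f$ whenever $\mu\preceq\nu$. By Lemma~\ref{lem:prec} it contains $V$ and all $\pm\one_\ell$. Every $x\perp W$ is a difference of mutually simulating weights, and so is orthogonal to $K$. Hence $K\subseteq W$, $K-K=W$, and $Y_0\subseteq Y$.

Let $Z\subseteq Y$ be the convex cone of all $z(g)$ with $g:O\to K$ bounded and measurable. We have $M(Z)\subseteq K$. Indeed, let $\mu\preceq\nu$, let $\alpha$ be optimal for $z(g)$ in (\ref{eq:pair}), and let $\beta$ answer $\alpha$. Then
\[
\mu\cdot M(z(g))=\int\mu^\alpha(o)\cdot g(o)\,do\le\int\nu^\beta(o)\cdot g(o)\,do\le\nu\cdot M(z(g)).
\]

The functions $\lambda e^{-\lambda t}$, for the finitely many rates $\lambda$, are linearly independent. So there are bounded functions $u_\lambda$ such that, for each rate $\kappa$, the integral $\int\kappa e^{-\kappa t}u_\lambda(t)\,dt$ is $1$ if $\kappa=\lambda$ and $0$ otherwise. The element of $Y$ given by $(f_{\ell,\lambda})$ is then $z(g)$ for
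\[
g(\ell,t)=\sum_\lambda u_\lambda(t)f_{\ell,\lambda}.
\]
If each $f_{\ell,\lambda}$ is a combination of label indicators, $g$ takes values in $K$. So $Y_0\subseteq Z$. In general, split each $u_\lambda$ into its positive and negative parts, and write each $f_{\ell,\lambda}$ as a difference of elements of $K$. This shows $Y=Z-Z$.

It follows that the interior $G$ of $Z$ in $Y$ is non-empty, and that $G+Y_0=G$. Independence of choices says exactly that each $\Steps(s)$ is free. For $x\perp W$, the function $\phi(z)=x\cdot M(z)$ vanishes on $Z$, because $M(Z)\subseteq W$. By Lemma~\ref{lem:rigid} it vanishes on $Y$. As $x\perp W$ was arbitrary, $M(Y)\subseteq W$.

\emph{Step 2: the relation $\mu-\nu\perp W$ is a distribution bisimulation.}
It is symmetric, and related weights have equal mass. Let $P_\mu$ be the set of linear functionals $z\mapsto\sum_a\mu(s_a)\alpha(a)z_a$ on $Y$, where $\alpha$ ranges over rules. This set is compact and convex, and by (\ref{eq:pair}) its support function is $\mu\cdot M(z)$. If $\mu-\nu\perp W$, Step 1 gives $P_\mu=P_\nu$.

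So for each $\alpha$ some $\beta$ defines the same functional. Apply it to the $z\in Y$ given by a single non-zero vector $f_{\ell,\lambda}=f\in W$. We get $\mu^\alpha[\ell,\lambda]\cdot f=\nu^\beta[\ell,\lambda]\cdot f$, as required.

\emph{Step 3: $W$ is computable.}
Put $W_0=\mathrm{span}\{\one\}$ and $W_{i+1}=W_i+\mathrm{span}\,M(Y(W_i))$. By Step 1, $W_i\subseteq W$. By Lemma~\ref{lem:bellman}, $V_i\subseteq W_i$. The chain is stationary after at most $|S|$ steps, so $W=W_{|S|}$.

For each choice of one transition per state, the $z\in Y(W_i)$ at which these transitions attain the maxima form a rational polyhedral cone. These finitely many cones cover $Y(W_i)$, and $M$ is linear on each. Their spans can be found by linear programming, which yields $W_{i+1}$. Finally we test whether $\delta_s-\delta_r\perp W$.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nest}}
\begin{proof}
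Since $S$ is finite, the sets of states definable at depth at most $k$ are exactly the unions of $\equiv_k$-classes. So the formulas $\mathcal P_{\bowtie p}(\psi)$ of depth at most $k+1$ amount to those with $\psi$ an MTL formula over $\mathcal C^k$.

If $s\equiv_{k+1}r$, the formulas $\mathcal P_{\le p}(\psi)$ show that $s\eqM r$ in $\mathcal C^k$. Conversely, if $s\eqM r$ in $\mathcal C^k$, then $s$ and $r$ have the same trace distributions there, by Theorem~\ref{thm:kernel}. So they agree on all these formulas and on all formulas of smaller depth. Together with Theorem~\ref{thm:kernel}, this proves the first claim.

Thus $\equiv_{k+1}$ is determined by $\equiv_k$, and the decreasing chain is stationary for $k\ge|S|$. For such $k$, the relation $s\equiv_kr$ implies $\delta_s\preceq\delta_r$ in $\mathcal C^k$. By Lemma~\ref{lem:prec}(b,c), $\equiv_k$ is then a strong bisimulation.

Conversely, strong bisimilarity is contained in $\equiv_0$. Suppose it is contained in $\equiv_k$. Two distributions that agree on its classes can be coupled within the classes. So the pairs $(s,\delta_r)$ with $s,r$ bisimilar form a forward simulation in $\mathcal C^k$. By Theorem~\ref{thm:forward}, bisimilarity is contained in $\equiv_{k+1}$.\qed
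\end{proof}

\section{Proofs of Section~\ref{sec:alg}}
\subsection{Proof of Theorem~\ref{thm:ptime}}
\begin{proof}
The largest relation $\mathcal H$ of Theorem~\ref{thm:forward} is found by deleting violating pairs. There are at most $|S|^2$ deletions.

If $r$ is a CTMC state, the defender's rule is irrelevant. So $\delta_s\preceq\delta_r$ iff $|\mu|=|\nu|$ for all pairs generated from $(\delta_s,\delta_r)$ by the linear maps $(\mu,\nu)\mapsto(\mu^\alpha(o),\nu^\alpha(o))$. Equality of coordinate sums is a linear condition. It therefore suffices to check it on the least invariant subspace containing $(\delta_s,\delta_r)$.

By (\ref{eq:rates}) and the independence of exponentials, the maps $(\mu,\nu)\mapsto(\mu^\alpha[\ell,\lambda],\nu^\alpha[\ell,\lambda])$ have the same span as those above. They are affine in $\alpha$. So it suffices to use one deterministic rule and the deterministic rules that differ from it in one state. This leaves polynomially many rational matrices, and the subspace is computed in polynomial time as in~\cite{Tze92}.\qed
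\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}
Let $\mathcal A$ be a probabilistic finite automaton with rational probabilities. Let $\mathcal A(w)$ be the probability that it accepts the word $w$, and let $\val(\mathcal A)=\sup_w\mathcal A(w)$. We use the following theorem of Madani, Hanks and Condon~\cite{MHC03}. For each fixed $0<\varepsilon<1/2$, given $\mathcal A$ with either $\val(\mathcal A)\le\varepsilon$ or $\val(\mathcal A)>1-\varepsilon$, it is undecidable which case holds.

Let $\mathcal A$ have states $Q$, initial state $q_0$ and alphabet $\Gamma$. Let $N$ be an even common denominator of its probabilities. We describe it by a map $\Delta:Q\times\Gamma\times\ZZ_N\to Q$: on the letter $c$ it moves from $q$ to $\Delta(q,c,x)$, with $x$ uniform.

In the constructions below all rates are $1$. A state $\st{\sigma,\dots}$ has the label $\sigma$, and different symbols stand for different labels. In items 1 and 2, the states $s$ and $r$ share one further label.

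\begin{proof}[of item 1]
Let $\sigma$ range over $\{\mathit{go}\}\cup(\Gamma\times\ZZ_N)$. The state $\st{\#}$ has only a self-loop. The other transitions, for all $c\in\Gamma$ and $x,x',y\in\ZZ_N$, are
\begin{gather*}
s\to\st{\mathit{go}},\qquad\st{\sigma}\to\st{(c,y)},\qquad\st{\sigma}\to\st{\#},\\
r\to\st{\mathit{go},q_0,x},\qquad\st{\sigma,q,x}\to\st{(c,y),\Delta(q,c,x+y),x'},\\
\st{\sigma,q,x}\to\st{\#}\quad\text{if $q$ is not accepting.}
\end{gather*}
The state $\st{\sigma}$ simulates $\st{\sigma,q,x}$, so $d(r,s)=0$ by Theorem~\ref{thm:forward}. We show that $d(s,r)=\val(\mathcal A)$. Taking $\varepsilon<1/2-\gamma$ then proves the item.

For the lower bound fix $w=c_1\cdots c_n$. Cut $[0,\infty)$ into $N$ intervals, indexed by $\ZZ_N$, of equal probability under the exponential distribution with rate $1$. Let $y_i$ be the index of the interval containing $t_{i-1}$. Let $E$ be the event that the positions $1,\dots,n+2$ have the labels
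\[
\mathit{go},\ (c_1,y_1),\ \dots,\ (c_n,y_n),\ \#.
\]
At position $i$ the scheduler knows $y_i$, so $\val(E)(s)=1$.

Now take any scheduler from $r$. Let $x_i$ be the third component of the state at position $i$, or $0$ if there is none. It is fixed before $t_{i-1}$ is drawn. So the sums $x_i+y_i$ are independent and uniform. On $E$, the run of $\mathcal A$ on $w$ driven by these sums is not accepting. Hence $\val(E)(r)\le1-\mathcal A(w)$, and Theorem~\ref{thm:main} gives $d(s,r)\ge\mathcal A(w)$.

For the upper bound let $\pi$ be a scheduler from $s$. Paths from $s$ are determined by their traces. Let $\pi'$ choose the next label as $\pi$ does on the same trace, and choose each third component uniformly and independently. If $\#$ is required but unavailable, $\pi'$ continues arbitrarily.

Couple the two processes so that their traces agree unless this happens. Condition on the path from $s$, and suppose that it reaches $\#$ after the labels $(c_1,y_1)\cdots(c_n,y_n)$. The sums $x_i+y_i$ are again independent and uniform. So the coupling fails with probability $\mathcal A(c_1\cdots c_n)$. Hence the total variation is at most $\val(\mathcal A)$, and Theorem~\ref{thm:main} gives $d(s,r)\le\val(\mathcal A)$.\qed
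\end{proof}

\begin{proof}[of item 2]
Call $f:Q\times\ZZ_N\to\{0,1\}$ \emph{balanced} if, for each $q$, exactly half of the values $f(q,x)$ are $1$. A \emph{check} is a balanced function or the symbol $\mathit{acc}$. For balanced $f$ let $B_f(q,x)=\{f(q,x)\}$. Let $B_{\mathit{acc}}(q,x)$ be $\{1\}$ if $q$ is accepting, and $\{0,1\}$ otherwise.

Let $\sigma$ range over $\{\mathit{go}\}\cup\Gamma$. The states $\st0,\st1$ have only self-loops. The other transitions, for all $c,x,x'$ and all checks $f$, are
\begin{gather*}
s\to\st{\mathit{go}},\qquad\st{\sigma}\to\st{c},\qquad\st{\sigma}\to\st{f},\qquad\st{f}\to\tfrac12\delta_{\st0}+\tfrac12\delta_{\st1},\\
r\to\st{\mathit{go},q_0,x},\qquad\st{\sigma,q,x}\to\st{c,\Delta(q,c,x),x'},\\
\st{\sigma,q,x}\to\st{f,B_f(q,x)},\qquad\st{f,B}\to\st{b}\quad(b\in B).
\end{gather*}
We show that $s\sqsubseteq r$ iff $\val(\mathcal A)\le1/2$. For a word $w$, let $\sigma_w$ be its last letter, or $\mathit{go}$ if $w$ is empty. Let $\nu_w$ be the distribution on the states $\st{\sigma_w,q,x}$ in which $q$ is the state of $\mathcal A$ after $w$, and $x$ is uniform and independent of $q$.

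Suppose $\val(\mathcal A)\le1/2$. Relate $s$ to $\delta_r$, each $\st{\sigma_w}$ to $\nu_w$, and each $\st b$ to $\delta_{\st b}$. Relate $\st f$ to every distribution $\xi$ on states labelled $f$ such that $\xi\tran{1}\frac12\delta_{\st0}+\frac12\delta_{\st1}$. We have $\nu_w\tran{1}\nu_{wc}$. The move from $\nu_w$ to the label $f$ yields such a $\xi$, because $f$ is balanced or because $\mathcal A(w)\le1/2$. So this relation is a forward simulation, and $s\sqsubseteq r$.

Suppose $s\sqsubseteq r$. Let $\nu$ be any distribution on the states $\st{\sigma,q,x}$ with $\delta_{\st\sigma}\preceq\nu$. Apply Lemma~\ref{lem:prec} to the move to $\st f$ and then to the coin toss. This shows that $\nu$ gives probability exactly $1/2$ to $f=1$ for each balanced $f$, and at most $1/2$ to the accepting states.

For $x\ne x'$, take a balanced $f$ with $f(q,x)\ne f(q,x')$, and exchange these two values. The result is again balanced, so $\nu(\st{\sigma,q,x})=\nu(\st{\sigma,q,x'})$. Hence under $\nu$ the component $x$ is uniform and independent of $q$.

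Induction on $w$ now gives $\delta_{\st{\sigma_w}}\preceq\nu_w$. Indeed, the answer supplied by Lemma~\ref{lem:prec}(c) to the move to $\st{\mathit{go}}$ or $\st c$ has the required marginal on $Q$, and we have just determined its third component. So $\mathcal A(w)\le1/2$ for all $w$. This proves that refinement is undecidable.

Finally, add a state $s'$ with the label of $r$ and with the transitions of both $s$ and $r$. By Lemma~\ref{lem:bellman}, $v(s')=\max(v(s),v(r))$ for all $v\in V$. So $s'\eqM r$ iff $s\sqsubseteq r$.\qed
\end{proof}

\begin{proof}[of item 3]
Let $s=\st{\mathit{go},q_0}$ and $r=\st{\mathit{go}}$. Let $\sigma$ range over $\{\mathit{go}\}\cup\Gamma$, and let $\st0,\st1$ have only self-loops.

The only transition of $\st{\sigma,q}$ draws $c$ uniformly from $\Gamma\cup\{\#\}$. It leads to $\st{c,\Delta(q,c,x)}$ with $x$ uniform if $c\in\Gamma$, and to $\st{\#,q}$ otherwise. The state $\st{\#,q}$ moves to $\st1$ if $q$ is accepting, and to $\st0$ if not.

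The only transition of $\st\sigma$ leads to $\st c$, with $c$ uniform in $\Gamma\cup\{\#\}$. The state $\st\#$ has two transitions, with targets $\delta_{\st0}$ and $\frac12\delta_{\st0}+\frac12\delta_{\st1}$. This CTMDP has independent choices.

After the labels $w\#$, the label $1$ follows with probability $\mathcal A(w)$ from $s$, independently of the sojourn times. From $r$, a scheduler can give it any probability in $[0,1/2]$ and no other. The traces are otherwise equally distributed. By Theorem~\ref{thm:kernel}, $s\sqsubseteq r$ iff $\val(\mathcal A)\le1/2$.\qed
\end{proof}

\end{document}
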